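# Curvature-Informed SGD, Log-Determinant Flatness and the Recovery of Teacher Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooladzandi and Li observed that preconditioned SGD (PSGD) reaches minima with a small Hessian log-determinant, and that these minima generalize. We prove versions of both observations for the squared loss.

First, suppose that label noise is injected and a dense preconditioner is fitted online from Hessian-vector products with isotropic noise of size $\lambda$. The small-step limit of PSGD is then the gradient flow of $\operatorname{tr}\operatorname{arcsinh}(H/\lambda)$ on the manifold of interpolators.

Second, consider fully connected networks with an analytic activation, $D$ hidden layers and arbitrary widths. For a nonconstant teacher subnetwork with $s$ parameters, $O(Ds^2)$ noiseless samples from any density suffice. In any compact parameter set containing the teacher, the flattest interpolators converge to the teacher function as $\lambda\to0$.

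Third, we prove global convergence for wide two-layer networks with frozen hidden weights and trainable gains and readout. We assume that the teacher's $k$ output vectors are linearly independent, the weight decay is suitably chosen, and the label errors are small and generic. For a finite dictionary and orthogonal output vectors, $k+1$ samples give arbitrary accuracy, however correlated the features are. On a standardized Gaussian problem in dimension $d$, PSGD succeeds with three samples, while label-noise SGD misses one output direction with $d-2$.

The recovery results require $\lambda$ to be below a data-dependent threshold.

## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. A preconditioner therefore affects what is learned as well as the speed of learning. For second-order methods the effect can be harmful (Wadia et al., 2021), and in linear models it can go either way (Amari et al., 2021).

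Pooladzandi and Li (2024) reported a beneficial effect. They fit a preconditioner on a Lie group with the criterion of Li (2015). The resulting minima have a smaller log-determinant of the Hessian than those of Adam, and lower test error. They interpret the log-determinant as a description length. Their evidence is experimental, and it leaves two questions. Does PSGD minimize this quantity? Does minimizing it force generalization?

The second question is not settled by the theory of SGD. With label noise, SGD minimizes the *trace* of the Hessian, and minima of least trace need not generalize (Wen et al., 2023).

**Contributions.** The log-determinant charges almost the same price for every non-negligible eigenvalue, so it behaves like a rank. Our main observation is that, for generic inputs, every sample fitted with the wrong slope costs one unit of Hessian rank.

**The Implicit Regularizer:** Theorem 1 gives the small-step limit of the coupled parameter and preconditioner updates, for any smooth model with label noise and a dense preconditioner. As the noise in the Hessian-vector products vanishes, the limit becomes a gradient flow of the log-determinant.

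**Flat Deep Networks Are the Teacher:** Theorem 2 treats analytic activations and noiseless labels. It shows that an interpolator of low Hessian rank equals the teacher everywhere. The sample size depends on neither the widths nor the input density.

**Global Convergence:** Theorem 3 treats two-layer networks with frozen hidden weights and teachers with independent output vectors. PSGD approximates the teacher arbitrarily well from almost every initialization with a small readout. The width, $\lambda$ and the tolerated label error depend on the accuracy and the data. The sample size does not.

**A Separation:** Proposition 4 gives a problem that PSGD solves from three samples. Even with $d-2$ samples, SGD fails on one output direction, and so do the flattest minima for Adam's sharpness measure.

## 2 Related work & background on PSGD

### 2.1 Notations

A network $f_\theta:\mathbb R^d\to\mathbb R^L$ is trained on $n$ samples $(x_i,y_i)$. Let $F(\theta)\in\mathbb R^{nL}$ stack the residuals $f_\theta(x_i)-y_i$, and let $\mathcal L=\frac12\|F\|^2$. Write

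$$J=\partial F,\qquad H=J^TJ,\qquad K=JJ^T .$$

A parameter with $F=0$ is an *interpolator*. There $H$ is the Hessian of $\mathcal L$. The interpolators with $K\succ0$ form a manifold $\Gamma$, and $\Pi$ denotes the orthogonal projector onto its tangent space $\ker J$.

"Analytic" means real analytic. "Almost every" refers to Lebesgue measure. A statement for almost every $(x_1,\dots,x_n)$ thus holds almost surely under any input density.

### 2.2 The Criterion and the Algorithm

Given a probe $v$ and a noisy product $h=\nabla^2\mathcal L\,v+\varepsilon$, PSGD fits $P=Q^TQ$ by minimizing $E[h^TPh+v^TP^{-1}v]$. We study its form on the general linear group (Li, 2024), with constant step sizes:

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta P_t\Big[J^T(F+\xi_t)+\tfrac{\eta\sigma^2}{4}\nabla\mathcal W\Big],\\
Q_{t+1}&=\Big[I-\mu\big(Q_th_th_t^TQ_t^T-Q_t^{-T}v_tv_t^TQ_t^{-1}\big)\Big]Q_t .
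\end{aligned}\tag{1}
$$

Here $\xi_t$ is freshly injected label noise and $\mathcal W(\theta)$ is a weight-decay penalty. We assume that $\xi_t,v_t,h_t$ are bounded while $\theta_t$ is bounded. Conditionally on the past, we assume

$$E\xi=0,\quad E\xi\xi^T=\sigma^2I+O(\|F\|),\quad Evv^T=I,\quad Ehh^T=H^2+\lambda^2\Sigma(\theta)+O(\|F\|),$$

with $\sigma,\lambda>0$ and $\Sigma\succ0$. The error terms are locally uniform, and they allow minibatch noise in the gradient. At an interpolator the criterion is minimized by

$$P=(H^2+\lambda^2\Sigma)^{-1/2}.\tag{2}$$

By the *small-step limit* we mean $\eta\to0$ with $\eta^2\ll\mu\ll\eta$. The *iterate at time $T$* is $\theta_{\lfloor4\lambda T/(\sigma\eta)^2\rfloor}$. The relevant sharpness is

$$S_\lambda(\theta)=\operatorname{tr}\operatorname{arcsinh}(H/\lambda).$$

On $\Gamma$ it equals $\log\det K+nL\log(2/\lambda)+o(1)$ as $\lambda\to0$.

### 2.3 Flatness and Implicit Bias

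The link between flatness and description length goes back to Hochreiter and Schmidhuber (1997). Label-noise SGD descends $\operatorname{tr}H$ (Blanc et al., 2020; Damian et al., 2021; Li, Wang and Arora, 2022). The last of these papers also obtains a log-determinant term from isotropic parameter noise. Li, Wen and Lyu (2025) treat preconditioners built from gradient statistics and find the measure $\sum_a\sqrt{H_{aa}}$ for Adam. Our proof of Theorem 1 uses the limit-map method of these two papers, which is due to Katzenberger (1991).

Recovery guarantees for the trace are known for sparse regression and matrix sensing (Li, Wang and Arora, 2022; Gatmiry et al., 2023; Ding et al., 2024). They assume isotropic or restricted-isometry designs. The trace flow for matrix sensing is also studied in arXiv:2612.13581. Zhang et al. (2025) relate the rank of the tangent features to recovery in a linearization around the teacher. Theorem 2 instead concerns all interpolators.

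Purpose-built algorithms recover $k$ jointly sparse features of full rank from $k+1$ measurements (Davies and Eldar, 2012). The closest antecedent of Theorem 3 is the analysis of sparse Bayesian learning by Wipf and Rao (2007). For a finite dictionary and orthogonal sources, their log-determinant objective has no spurious stable fixed point. Theorem 3 shows that a general-purpose optimizer acquires this property from its own noise. It also covers non-orthogonal teachers and continuous dictionaries.

## 3 Flatness and Generalization of PSGD

### 3.1 What PSGD Minimizes

For $P\succ0$, put $\Pi_P=I-PJ^T(JPJ^T)^{-1}J$ and

$$b(\theta,P)=-\Pi_PP\,\nabla_\theta\big[\operatorname{tr}(PH(\theta))+\mathcal W(\theta)\big].$$

The matrix $P$ is held fixed in the derivative.

**Theorem 1.** *Let $F,\mathcal W,\Sigma$ be smooth. Suppose that the flow $\dot\theta=-P_0\nabla\mathcal L$ from $\theta_0$ converges to a point $\zeta(0)\in\Gamma$. Suppose also that $\dot\zeta=\lambda b(\zeta,P(\zeta))$, with $P(\zeta)$ given by (2), has a solution in $\Gamma$ on $[0,T]$, where $T>0$. Then, in the small-step limit, the iterate at time $T$ converges in probability to $\zeta(T)$. Moreover:*

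1. *If $\Sigma=I$, then $\dot\zeta=-\Pi\nabla(S_\lambda+\mathcal W)$.*
2. *For any $\Sigma$, as $\lambda\to0$ the vector field converges locally uniformly on $\Gamma$ to the negative gradient of $\log\det K+\mathcal W$ in the metric $(\Pi\Sigma\Pi)^{1/2}$.*

The proof is in Appendix A. For small $\lambda$, the shape of the curvature noise affects only the metric.

### 3.2 Flat Interpolators of Any Width

In this subsection $L=1$ and $y_i=f^*(x_i)$. A *network of depth $D$* has the form

$$h_0=x,\qquad h_l=\psi(A_lh_{l-1}+b_l)\quad(1\le l\le D),\qquad f_\theta=A_{D+1}h_D+b_{D+1}.$$

All weights and biases are parameters. The activation $\psi$ is analytic on $\mathbb R$, as are tanh, softplus, GELU and SiLU.

**Theorem 2.** *Fix an integer $s\ge1$, and assume one of the following.*

*(a) $f_\theta(x)=\langle w(\theta),x\rangle$ with $w$ analytic, $f^*$ is linear, and $n\ge s+1$.*

*(b) $f_\theta$ is a network of depth $D$ with arbitrary widths, $f^*$ is analytic and nonconstant, and*
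$$n\ge(s+1)\big(d+3+(D-1)s\big).$$

*Then, for almost every choice of inputs, every interpolator with $\operatorname{rank}H\le s$ satisfies $f_\theta=f^*$ on all of $\mathbb R^d$.*

**Corollary 2.1.** *In either case, let $\Theta$ be a compact set containing some $\theta^*$ with $f_{\theta^*}=f^*$ and $\operatorname{rank}H(\theta^*)\le s$. Let $\theta_\lambda\in\Theta$ be interpolators at which $S_\lambda+\mathcal W$ is no larger than at $\theta^*$. Then, for almost every choice of inputs, $f_{\theta_\lambda}\to f^*$ locally uniformly as $\lambda\to0$.*

The proofs are in Appendix B.

*Example 1: deep teachers.* Let $f^*$ be a narrower network of the same depth with $s$ parameters, and pad it with zero weights. Each added parameter gives a column of $J$ that is zero or a multiple of a bias column. Hence $\operatorname{rank}H(\theta^*)\le s$, and $O(Ds^2)$ samples suffice.

*Example 2: factorized linear models.* For $w=u\odot u'$ and a $k$-sparse teacher, $k+1$ samples suffice. For a square factorization $UV^T$ of an $m\times m$ matrix of rank $k$, the number is $k(2m-k)+1$. Each is one more than the number of degrees of freedom.

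### 3.3 Global Convergence for Two-Layer Networks

Let $\varphi(\omega,x)$ be analytic on $\mathbb R^q\times\mathbb R^d$, and let $\Omega\subset\mathbb R^q$ be compact. We call $\varphi(\omega,\cdot)$, $\omega\in\Omega$, the *features*. A finite family of analytic features is also allowed, and then we put $q=0$.

Fix a sequence $\omega_1,\omega_2,\dots$ that is dense in $\Omega$. The student and the teacher are

$$f_\theta(x)=\sum_{j=1}^mu_j\,\varphi(\omega_j,x)\,w_j,\qquad f^*(x)=\sum_{l=1}^k\varphi(\omega_l^*,x)\,w_l^* .$$

The gains $u_j\in\mathbb R$ and readout vectors $w_j\in\mathbb R^L$ are trained. The points $\omega_l^*\in\Omega$ need not occur in the sequence. The label matrix is $Y=f^*(X)+\mathcal E\in\mathbb R^{n\times L}$, where $\mathcal E$ is a fixed error.

Assume that $w_1^*,\dots,w_k^*$ are linearly independent. Let $1/\chi$ be the least eigenvalue of the Gram matrix of the unit vectors $w_l^*/\|w_l^*\|$. Orthogonal vectors give $\chi=1$.

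Take $\mathcal W=\alpha\sum_j u_j^2+\beta\sum_j\|w_j\|^2$ with $\alpha,\beta>0$. Call an integer $r$ *admissible* if, for some $\tau>0$,

$$\chi\Big(L\tau+\frac1{\tau\min_l\|w_l^*\|^2}\Big)<\beta,\qquad \alpha\tau\sum_l\|w_l^*\|^2+\frac{\beta k}{\tau}<L(r+1).\tag{3}$$

These conditions do not involve the inputs. Two choices are useful.

- If $\beta$ is large and $\alpha\beta$ is small, then $r=\lfloor k\chi\rfloor$ is admissible. Fix $\tau/\beta$ strictly between $k/(L(r+1))$ and $1/(L\chi)$.
- If $\|w_l^*\|=1$ and $\alpha=\beta=3L\chi$, then $r=\lfloor6k\chi\rfloor$ is admissible. Take $\tau=1$.

**Theorem 3.** *Let $r$ be admissible, let*
$$n\ge(r+1)(q+1),$$
*and suppose that the features span a function space of dimension at least $n$. Run (1) with $\Sigma=I$ and $Q_0=I$. For almost every choice of inputs, every compact $\mathcal X\subset\mathbb R^d$ and every $\epsilon>0$, there is $c>0$ with the following property.*

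*Let $0<\lambda<c$ and let $m$ be sufficiently large. For almost every $\mathcal E$ with $\|\mathcal E\|\le c\lambda$, almost every initialization with $|u_j|>\|w_j\|$ for all $j$, and every sufficiently large $T$, the iterate at time $T$ satisfies*
$$\sup_{x\in\mathcal X}\|f_\theta(x)-f^*(x)\|\le\epsilon$$
*with probability tending to one in the small-step limit.*

The proof is in Appendix C. Its main step is as follows. The columns of $Y$ span the teacher's features on the sample, up to the label error. Any interpolating student therefore already has curvature in those directions, and the log-determinant charges little for adding more. Switching on the teacher's neurons is cheap, while scaling down the student's neurons earns a reward proportional to its effective rank. So a student of large effective rank cannot be a stable point.

*Example 3: feature selection.* With a finite dictionary and orthogonal $w_l^*$, the theorem applies with $n=k+1$. With only $k$ samples, any $k$ independent features would fit the labels.

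*Example 4: tanh teachers.* Let $\varphi(\omega,x)=\tanh\langle\omega,(x,1)\rangle$, and draw the frozen weights uniformly from a ball containing the teacher's weights. Then $(\lfloor k\chi\rfloor+1)(d+2)$ samples suffice for every accuracy.

## 4 Practical Considerations

For $\Sigma=I$, the matrix (2) is $\lambda^{-1}I$ plus a term of rank at most $nL$. It therefore belongs to the low-rank family $Q=\rho(I+UV^T)$ of Pooladzandi and Li. Our dynamical results cover only the dense update in (1), not their low-rank or X-matrix updates.

The sample sizes are explicit, but the other thresholds are not. The required $\lambda$ depends on the data, and in Corollary 2.1 it also depends on $\Theta$. We give no bound on the number of iterations. For deep networks with all layers trained, we identify the flattest interpolators but do not prove that PSGD reaches them.

## 5 Comparison with SGD and Adam

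Let $z_1,\dots,z_d$ be independent standard Gaussians. Define an input with unit-variance coordinates by

$$x^{(1)},x^{(2)}=\sqrt{1-\delta^2}\,z_1\pm\delta z_2,\qquad x^{(j)}=z_j\quad(j\ge3).$$

Use the student of Section 3.3 with the $m=d$ coordinates as features. Let $f^*(x)=(x^{(1)},x^{(2)})$. Call the difference of the two outputs the *contrast*. Its *relative error* is its mean squared test error divided by its variance under $f^*$.

Here $k=2$ and $\chi=1$. For every $\delta\in(0,1)$, Theorem 3 lets PSGD make this relative error arbitrarily small with $n=3$.

**Proposition 4.** *Let $3\le n\le d-2$ and $0<\gamma\le1$. For almost every sample of the $z$ variables there is $\delta_0>0$ such that the following hold for all $0<\delta<\delta_0$ and all $\alpha,\beta\ge0$.*

1. *If $\|\mathcal E\|\le\delta$, every interpolator minimizing $\sum_aH_{aa}^\gamma+\mathcal W$ has relative contrast error at least $2/3$.*
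2. *Run SGD, that is, (1) with $Q_t\equiv I$. For almost every $\mathcal E$ with $\|\mathcal E\|\le\delta$, almost every initialization with $|u_j|>\|w_j\|$, and all large $T$, the relative contrast error at time $T$ exceeds $1/2$ with probability tending to one as $\eta\to0$.*

The measures of SGD and Adam are $\gamma=1$ and $\gamma=1/2$. The proof is in Appendix D. Both measures prefer to merge the two correlated features and to memorize their small difference with irrelevant ones.

## 6 Conclusion

With label noise and small steps, dense PSGD descends a smoothed log-determinant of the Hessian. For analytic networks and realizable labels, this notion of flatness identifies the teacher from a number of samples independent of the width and the input density. For the two-layer model of Section 3.3, PSGD also finds such a solution. Convergence with trained hidden weights, quantitative thresholds and the sparse Lie groups remain open.

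## Appendix A: On the Small-Step Limit of PSGD

### A.1 The limit map

Let $\Phi(\theta,P)$ be the limit of $\dot\theta=-P\nabla\mathcal L$ with $P$ frozen. We use the fact that a smooth flow has a smooth limit map near a normally attracting manifold of equilibria (Falconer, 1983; Katzenberger, 1991). This applies to $\Gamma\times\{P\succ0\}$, because $JPJ^T\succ0$.

Write $\rho=\|F(\theta)\|$. Since $\Phi(\cdot,P)$ is the identity on $\Gamma$, locally $\theta-\Phi=O(\rho)$ and $\partial_P\Phi=O(\rho)$. The map is constant along the flow, so

$$\partial_\theta\Phi\,P\nabla\mathcal L=0.\tag{4}$$

Differentiating (4) on $\Gamma$ gives $\partial_\theta\Phi\,PJ^T=0$. Hence $\partial_\theta\Phi=\Pi_P$ on $\Gamma$, and $\partial_\theta\Phi\,PJ^T=O(\rho)$ nearby.

Applying $\sum_{a,a'}P_{aa'}\partial_a\partial_{a'}$ to (4) gives, on $\Gamma$,

$$2\,\partial^2_\theta\Phi[PHP]=-\Pi_PP\,\nabla\operatorname{tr}(P\nabla^2\mathcal L)=-\Pi_PP\,\nabla\operatorname{tr}(PH).\tag{5}$$

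The two traces differ by $\sum_iF_i\operatorname{tr}(P\nabla^2F_i)$. On $\Gamma$ the gradient of this difference lies in the range of $J^T$, which $\Pi_PP$ annihilates.

### A.2 Convergence of the iterates

Over $T'/\eta$ steps with $T'$ fixed, $P$ changes by $O(\mu/\eta)$ and the accumulated parameter noise has variance $O(\eta)$. By Grönwall's inequality, the iterates follow the frozen flow. Let $T'\to\infty$ sufficiently slowly. After $o(\eta^{-2})$ steps we then have $(\theta,P)\to(\zeta(0),P_0)$ in probability. We restart the step count there.

Put $\zeta_t=\Phi(\theta_t,P_t)$ and $N=H^2+\lambda^2\Sigma$. The excess of the fitting criterion is

$$e(\zeta,P)=\operatorname{tr}\big(PN(\zeta)+P^{-1}\big)-2\operatorname{tr}N(\zeta)^{1/2}.$$

Its sublevel sets in $P\succ0$ are compact. On compact sets, $e\asymp\|P-N^{-1/2}\|^2$ and $\|\nabla e\|=O(\sqrt e)$.

Stop the process when any of the following occurs:

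- $e$ exceeds a large constant $e_{\max}$;
- $\rho$ exceeds a small constant;
- $\zeta_t$ departs from the limiting solution by a small constant.

All estimates below hold before this time. The symbols $\Delta$ and $E_t$ denote one-step increments and conditional expectations.

Expanding (1) gives $\Delta P=-2\mu(Phh^TP-vv^T)+O(\mu^2)$. Thus

$$E_t\Delta P=-2\mu\big(PN(\zeta_t)P-I\big)+O(\mu\rho+\mu^2).$$

We also have $\Delta F=-\eta JPJ^T(F+\xi)+O(\eta^2)$, which gives

$$E_t\Delta\rho^2\le-c\eta\rho^2+C\eta^2,\qquad E_t\Delta\rho^4\le-c\eta\rho^4+C\eta^3.\tag{6}$$

Taylor expansion of $\Phi$, together with (4) and (5), gives $\|\Delta\zeta\|=O(\eta\rho+\eta^2)$ and

$$E_t\Delta\zeta=\tfrac{\eta^2\sigma^2}4\,b(\zeta_t,P_t)+O\big(\mu\rho\sqrt e+\mu\rho^2+\eta^2\rho+\eta\mu\big).\tag{7}$$

Next, $\langle\nabla_Pe,\,PNP-I\rangle=\|P^{1/2}(N-P^{-2})P^{1/2}\|_F^2\ge ce$. Therefore

$$
\begin{aligned}
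E_t\Delta e&\le-2c\mu e+C\sqrt e\,(\mu\rho+\eta^2)+C(\mu^2+\mu\rho^2)\\
&\le-c\mu e+C'(\mu\rho^2+\mu^2+\eta^4/\mu).
\end{aligned}\tag{8}
$$

Now sum over the $O(\eta^{-2})$ steps. By (6), $E\sum\rho^2=O(1/\eta)$. The positive terms in the last line of (8) then have expected total

$$O(\mu/\eta+\mu^2/\eta^2+\eta^2/\mu)=o(1).$$

Hence $E\sum e=O(1/\mu)$. By Cauchy–Schwarz, the errors in (7) have expected total $O(\sqrt{\mu/\eta}+\sqrt\eta)$. Replacing $P_t$ by $N(\zeta_t)^{-1/2}$ in $b$ costs $O(\eta/\sqrt\mu)$ in total. The martingale part of $\zeta_t$ has variance $O(\eta)$.

All these quantities tend to zero. Doob's and Grönwall's inequalities show that $\zeta_t$ follows the limiting solution uniformly, in probability, up to the stopping time.

It remains to bound the probability of stopping early. By optional stopping in the second inequality of (6), the threshold for $\rho$ is crossed with probability $o(1)$. By (8), the threshold for $e$ is crossed with probability at most $e(\zeta(0),P_0)/e_{\max}+o(1)$. We may take $e_{\max}$ arbitrarily large and then the other two thresholds arbitrarily small. Since $\theta_t-\zeta_t=O(\rho)$, the convergence follows.

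If $Q_t\equiv I$, the same proof applies without the terms involving $\mu$ and $e$. Up to the time scale, it gives the known gradient flow of $\operatorname{tr}H+\mathcal W$.

### A.3 Identification of the flow

Let $\Sigma=I$. Then $P$ commutes with $H$, so $\Pi_P=\Pi$ and $\lambda\Pi P=\Pi$. The derivative of $\operatorname{arcsinh}(a/\lambda)$ in $a$ is $(a^2+\lambda^2)^{-1/2}$. Hence $dS_\lambda=\operatorname{tr}(P\,dH)$, which proves part 1.

For general $\Sigma$, block inversion gives

$$\lambda^2P^2=(H^2/\lambda^2+\Sigma)^{-1}\to(\Pi\Sigma\Pi)^+,$$

where $^+$ is the pseudoinverse. So $\lambda P$ converges to the square root of this matrix. It follows that $PH^2=P^{-1}-\lambda^2P\Sigma\to H$.

Since $J^T=H^2J^TK^{-2}$, we obtain $PJ^T\to J^TK^{-1}$ and $\Pi_P\to\Pi$. Finally,

$$\operatorname{tr}(P\,dH)=2\operatorname{tr}(dJ\,PJ^T)\to2\operatorname{tr}(dJ\,J^TK^{-1})=d\log\det K.$$

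These limits are uniform on compact subsets of $\Gamma$. This proves part 2. ∎

## Appendix B: Interpolators of Low Hessian Rank

The first lemma is a dimension count of the kind used by Sontag (2002). The second adapts the idea of Terracini's lemma from algebraic geometry.

**Lemma B.1.** *Let $g(a,x)$ be analytic on $\mathbb R^p\times\mathbb R^d$, and let $n>p$. For almost every $(x_1,\dots,x_n)$, every $a$ with $g(a,x_i)=0$ for all $i$ has $g(a,\cdot)\equiv0$.*

*Proof.* Suppose that $g(a,\cdot)\not\equiv0$ vanishes at each $x_i$. Every zero has finite order. So there are multi-indices $\kappa_i$ with

$$\partial_x^{\kappa_i}g(a,x_i)=0,\qquad \nabla_x\partial_x^{\kappa_i}g(a,x_i)\ne0.$$

For fixed $(\kappa_i)$, these conditions define a manifold of pairs $(a,X)$ of dimension $p+nd-n<nd$. Its projection to $X$ is null. There are only countably many choices of $(\kappa_i)$. ∎

**Lemma B.2.** *Let $g(\theta,x)=f_\theta(x)-f^*(x)$ be scalar and analytic. For almost every choice of inputs, every interpolator satisfies*
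$$\#\{i:\nabla_xf_\theta(x_i)\ne\nabla f^*(x_i)\}\le\operatorname{rank}H.$$

*Proof.* The analytic set $\{(\theta,X):g(\theta,x_i)=0\text{ for all }i\}$ is a countable union of analytic submanifolds (Łojasiewicz, 1965). By Sard's theorem, almost every $X$ is a regular value of the projection from each of them.

At any interpolator for such an $X$, every displacement $\dot X$ lifts to a tangent vector $(\dot\theta,\dot X)$. This vector satisfies

$$(J\dot\theta)_i+\nabla_xg(\theta,x_i)^T\dot x_i=0\qquad\text{for all }i.$$

If $\nabla_xg(\theta,x_i)\ne0$, moving only $x_i$ shows that the $i$-th coordinate vector lies in the range of $J$. That range has dimension $\operatorname{rank}H$. ∎

**Proof of Theorem 2.** In case (a), Lemma B.2 and $n>s$ give a sample at which the slopes agree. Both functions are linear, so they are equal.

In case (b), we compress the network one layer at a time. Compression through low-rank features also underlies the bounds of Suzuki et al. (2020).

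A network of depth at most $D$ and width $s$ has at most

$$p=s(d+1)+(D-1)s(s+1)+s+1$$

parameters, and the hypothesis gives $n-s>p$. Discard a null set of inputs so that:

- Lemma B.2 holds;
- $\nabla f^*(x_i)\ne0$ for all $i$;
- on every subset of at least $n-s$ samples, Lemma B.1 holds for these narrow networks and for their differences with $f^*$.

Take an interpolator with $\operatorname{rank}J\le s$. By Lemma B.2, $\nabla_xf_\theta(x_i)\ne0$ on a set $I$ of at least $n-s$ samples.

Fix $1\le l\le D$. Let $\delta_i$ be the derivative of the output at $x_i$ with respect to $A_{l+1}h_l+b_{l+1}$. By the chain rule, $\delta_i\ne0$ for $i\in I$. Choose $c$ with $c^T\delta_i\ne0$ for all $i\in I$.

Perturbing $[A_{l+1},b_{l+1}]$ in the direction $ca^T$ produces the vector with entries $(c^T\delta_i)\,a^T(h_l(x_i),1)$. This vector lies in the range of $J$ for every $a$. Hence

$$\operatorname{rank}\big[(h_l(x_i),1)\big]_{i\in I}\le s.\tag{9}$$

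Let $\mathcal H_l$ be the function space spanned by $1$ and the neurons of layer $l$. We show by induction that $\dim\mathcal H_l\le s$.

Assume this for all earlier hidden layers. In each of them, keep at most $s$ neurons that, together with $1$, span that layer's space. Every neuron of layer $l$ can be computed from these smaller layers.

If $\dim\mathcal H_l>s$, then $1$ and some $s$ neurons are linearly independent. By (9), a nontrivial combination of them vanishes on $I$. This combination is a nonzero function computed by a network of depth $l$ and width $s$, which contradicts Lemma B.1.

Thus $f_\theta$ is itself computed by a network of width $s$. Since $f_\theta-f^*$ vanishes on the sample, Lemma B.1 gives $f_\theta=f^*$. ∎

**Proof of Corollary 2.1.** The penalty is bounded on $\Theta$, so $S_\lambda(\theta_\lambda)\le s\log(1/\lambda)+O(1)$. Suppose that a limit point had Hessian rank above $s$. Along a subsequence, $s+1$ eigenvalues would then stay bounded away from zero. This gives $S_\lambda(\theta_\lambda)\ge(s+1)\log(1/\lambda)-O(1)$, a contradiction.

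Every limit point is therefore an interpolator of rank at most $s$, and it computes $f^*$ by Theorem 2. Compactness of $\Theta$ completes the proof. ∎

## Appendix C: Global Convergence

Let $\phi(\omega)=(\varphi(\omega,x_i))_{i\le n}$, and write $\phi_j=\phi(\omega_j)$ and $\phi_l^*=\phi(\omega_l^*)$. For almost every choice of inputs, two properties hold.

**(G1)** A combination of at most $r+1$ features that vanishes on the sample vanishes identically.

Indeed, after one coefficient is normalized to $1$, there are $(r+1)q+r<n$ parameters, so Lemma B.1 applies.

**(G2)** For some $m_0$, the vectors $\phi_1,\dots,\phi_{m_0}$ span $\mathbb R^n$.

Indeed, the evaluation determinant of $n$ independent features is a nonzero analytic function of the inputs, and the sequence $(\omega_j)$ is dense.

Fix such inputs and take $m\ge m_0$. Let $W$ be the matrix with rows $w_j^T$. Then

$$K=\sum_j\phi_j\phi_j^T\otimes(u_j^2I+w_jw_j^T)\succeq G\otimes I,\qquad G=\sum_ju_j^2\phi_j\phi_j^T.\tag{10}$$

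Call $\theta\in\Gamma$ *stable* if it is a critical point of $S_\lambda+\mathcal W$ on $\Gamma$ with positive semidefinite Riemannian Hessian.

### C.1 Stable points

Put $M=(K^2+\lambda^2I)^{-1/2}$, so that $dS_\lambda=\operatorname{tr}(M\,dK)$. For $\phi\in\mathbb R^n$, let $B(\phi)=(\phi\otimes I)^TM(\phi\otimes I)$.

**Lemma C.1.** *At a stable point there is $\Lambda\in\mathbb R^{n\times L}$ such that the quadratic form*
$$\mathcal Q_\phi(u,w)=(\operatorname{tr}B(\phi)+\alpha)u^2+w^T(B(\phi)+\beta I)w-2u\,\phi^T\Lambda w$$
*is positive semidefinite for $\phi=\phi_1,\dots,\phi_m$. Moreover,*
$$\operatorname{tr}(MK)+\mathcal W(\theta)=2\langle\Lambda,Y\rangle.\tag{11}$$

*Proof.* Choose the multiplier $\Lambda$ so that $S_\lambda+\mathcal W-2\langle\Lambda,F\rangle$ is stationary. By (10), its gradient in $(u_j,w_j)$ is $\nabla\mathcal Q_{\phi_j}(u_j,w_j)$. So $(u_j,w_j)$ lies in the kernel of $\mathcal Q_{\phi_j}$. Summing the identities $\mathcal Q_{\phi_j}(u_j,w_j)=0$ gives (11).

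The form is positive definite on the hyperplane $u=0$. If $(u_j,w_j)\ne0$, this kernel vector is therefore transverse to the hyperplane, and the form is positive semidefinite.

If $(u_j,w_j)=0$, both $F$ and $K$ have zero first derivative in these coordinates. The coordinate directions are then tangent to $\Gamma$, and the Hessian of the Lagrangian on them is $2\mathcal Q_{\phi_j}$. Stability gives the claim. ∎

### C.2 Stable points have low effective rank

Let

$$\delta=\|\mathcal E\|+\max_l\min_{j\le m}\|\phi_l^*-\phi_j\|.$$

The constants below do not depend on $\lambda$, $m$, $\mathcal E$ or the stable point.

**Lemma C.2.** *There are $c,C>0$ such that, if $\lambda\le1$ and $\delta\le c\lambda$, every stable point satisfies $\|\theta\|\le C$ and the $(r+1)$-st largest eigenvalue of $G$ is at most $C\lambda$.*

*Proof.* We have $\|M\|\le1/\lambda$. Semidefiniteness in Lemma C.1 gives $\|\Lambda^T\phi_j\|\le C/\lambda$. By (G2), $\|\Lambda\|\le C/\lambda$.

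Each $\mathcal Q_{\phi_l^*}$ is therefore within $C\delta/\lambda$ of a positive semidefinite form. Evaluate it at

$$u=\sqrt\tau\,\|w_l^*\|,\qquad w=w_l^*/u,$$

and sum over $l$. With $b_l=\|B(\phi_l^*)\|$, this gives

$$2\langle\Lambda,Y\rangle\le\sum_l\Big[(Lb_l+\alpha)\tau\|w_l^*\|^2+\frac{b_l+\beta}\tau\Big]+\frac{C\delta}\lambda.\tag{12}$$

We next bound the $b_l$ using interpolation. Let $a,a'\in\mathbb R^L$ with $\|a'\|=1$. Since $Y=\sum_ju_j\phi_jw_j^T$, the readout perturbation $\dot w_j=(w_j^Ta)\,a'$ satisfies

$$J\dot\theta=Ya\otimes a',\qquad\|\dot\theta\|=\|Wa\|.$$

As $J^TMJ\preceq I$, it follows that $\|B(Ya)\|\le\|Wa\|^2$.

Let $a_1,\dots,a_k$ be the basis dual to the vectors $w_l^*/\|w_l^*\|$ within their span. The matrix with columns $a_l$ has squared operator norm $\chi$. Also $Ya_l=\|w_l^*\|\phi_l^*+\mathcal Ea_l$. Hence

$$\sum_l\|w_l^*\|^2b_l\le\chi\|W\|_F^2+C\delta/\lambda.\tag{13}$$

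Let $\beta'>0$ be the slack in the first inequality of (3). Combining (11), (12) and (13) gives

$$\operatorname{tr}(MK)+\alpha\|u\|^2+\beta'\|W\|_F^2\le\alpha\tau\sum_l\|w_l^*\|^2+\frac{\beta k}\tau+\frac{C\delta}\lambda.$$

By the second inequality of (3), for small $c$ the right side is at most $(1-c')L(r+1)$ with a fixed $c'>0$. This bounds $\|\theta\|$.

Let $g$ be the $(r+1)$-st largest eigenvalue of $G$. By (10), at least $L(r+1)$ eigenvalues of $K$ are at least $g$. Thus

$$L(r+1)\frac g{\sqrt{g^2+\lambda^2}}\le\operatorname{tr}(MK)\le(1-c')L(r+1),$$

and $g\le C\lambda$. ∎

### C.3 Stable points approximate the teacher

**Lemma C.3.** *Along any sequence of stable points with $\lambda\to0$ and $\delta/\lambda\to0$, we have $f_\theta\to f^*$ uniformly on $\mathcal X$. The widths may vary along the sequence.*

*Proof.* Let $\pi$ be the measure with masses $u_j^2$ at the points $\omega_j$. Let $\nu$ be the vector measure with masses $u_jw_j$. By Lemma C.2, both have bounded total variation. So every subsequence has a further subsequence along which they converge weakly, say to $\bar\pi$ and $\bar\nu$. By equicontinuity, the networks converge uniformly on $\mathcal X$ to

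$$\bar f=\int\varphi(\omega,\cdot)\,d\bar\nu(\omega).$$

They also converge at each sample, so $\bar f$ agrees with $f^*$ on the sample.

For continuous $a(\omega)$, Cauchy–Schwarz gives $\|\int a\,d\nu\|^2\le C\int a^2\,d\pi$. This inequality passes to the limit, so $\operatorname{supp}\bar\nu\subset\operatorname{supp}\bar\pi$.

By Lemma C.2, $\int\phi\phi^Td\bar\pi$ has rank at most $r$. The vectors $\phi(\omega)$ with $\omega\in\operatorname{supp}\bar\pi$ therefore span a space $\mathcal V$ of dimension at most $r$. Choose features whose sample vectors form a basis of $\mathcal V$, and let $\mathcal H$ be their span as functions. Evaluation on the sample is injective on $\mathcal H$. By (G1), every feature whose sample vector lies in $\mathcal V$ belongs to $\mathcal H$.

In particular, every coordinate of $\bar f$ lies in $\mathcal H$. The columns of $\sum_l\phi_l^*w_l^{*T}$ then lie in $\mathcal V$. Since the $w_l^*$ are independent, each $\phi_l^*$ lies in $\mathcal V$. So every coordinate of $f^*$ also lies in $\mathcal H$, and injectivity gives $\bar f=f^*$. ∎

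### C.4 Proof of Theorem 3

By Lemma C.3 there is $c>0$ such that, whenever $\lambda<c$ and $\delta\le2c\lambda$, every stable point has error at most $\epsilon/2$. For $\|\mathcal E\|\le c\lambda$, density of $(\omega_j)$ gives $\delta\le2c\lambda$ once $m$ is large.

By Sard's theorem, for almost every $\mathcal E$ the matrix $Y$ is a regular value of $\theta\mapsto f_\theta(X)$. Then $\Gamma$ contains all interpolators and is a closed analytic submanifold.

The function $S_\lambda+\mathcal W$ is analytic and coercive. Its gradient trajectories on $\Gamma$ therefore exist for all time and stay in compact sets. We use two standard facts:

- Such trajectories of an analytic gradient flow converge to critical points (Łojasiewicz, 1984).
- By the center-stable manifold theorem, the starting points attracted to critical points with a negative Hessian eigenvalue form a null set (see Lee et al., 2019).

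Hence almost every trajectory on $\Gamma$ converges to a stable point.

It remains to treat the initial phase. The flow $\dot\theta=-\nabla\mathcal L$ conserves each quantity $u_j^2-\|w_j\|^2$, and these are initially positive. By (10) and (G2), $K\succeq c_1I$ along the flow for some $c_1>0$. Thus $\|F\|$ decays exponentially, and

$$\|\dot\theta\|\le-c_1^{-1/2}\tfrac d{dt}\|F\|.$$

So the flow converges to a point of $\Gamma$.

Locally, its limit map is a finite-time flow map followed by the retraction $\Phi(\cdot,I)$ near $\Gamma$. It is therefore a submersion, and preimages of null sets are null. For almost every allowed initialization, $\zeta(T)$ consequently converges to a stable point. Its error is below $\epsilon$ for all large $T$, and Theorem 1 completes the proof. ∎

## Appendix D: Proof of the Separation

**Part 1.** Let $X$ be the input matrix, with columns $\phi_j$. Almost surely, columns $3,\dots,d$ span $\mathbb R^n$. For small $\delta$, all column norms are bounded above and away from zero. The constants below do not depend on $\delta,\alpha,\beta$ or $\mathcal E$.

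Feature $j$ contributes

$$\big(\|\phi_j\|^2\|w_j\|^2\big)^\gamma+2\big(\|\phi_j\|^2u_j^2\big)^\gamma+\alpha u_j^2+\beta\|w_j\|^2$$

to the objective. Let $c_j(a)$ be the minimum of this expression subject to $\|u_jw_j\|=a$. Scaling both factors by $\sqrt t$ gives

$$t^\gamma c_j(a)\le c_j(ta)\le t\,c_j(a)\qquad(t\ge1).\tag{14}$$

So $c_j$ is increasing and subadditive. The ratios $c_j/c_1$ are bounded above and below. Rescale the objective so that $c_1(1)=1$.

At a minimizer, the matrix $Z$ with rows $Z_j=u_jw_j^T$ minimizes $\sum_jc_j(\|Z_j\|)$ subject to $XZ=Y$. A feasible matrix of bounded norm exists, so (14) gives $\|Z\|\le C$.

Put $e_\pm=(1,\pm1)^T/\sqrt2$. Since $\|Ye_-\|=O(\delta)$, we can write $Ye_-=Xa$ with $a_1=a_2=0$ and $\|a\|=O(\delta)$. The matrix

$$Z'=Ze_+e_+^T+ae_-^T$$

is also feasible. Passing from $Z$ to $Z'$ raises the cost of rows $j\ge3$ by at most $O(\delta^\gamma)$, by subadditivity and (14). It does not raise the cost of rows $1$ and $2$.

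Suppose that $|Z_je_-|\ge1/10$ for some $j\le2$. The norm of that row then shrinks by a fixed factor, so by (14) its cost falls by a positive constant. For small $\delta$ this contradicts minimality.

Hence the first two entries of $Ze_-$ form a vector of norm below $0.15$. For the teacher that vector is $e_-$. The covariance of $(x^{(1)},x^{(2)})$ has least eigenvalue $2\delta^2$, and the other coordinates are independent of these two. The mean squared error of $e_-^Tf_\theta$ is therefore at least $2\delta^2(0.85)^2$. The variance of $e_-^Tf^*$ is $2\delta^2$, so the relative error exceeds $2/3$.

**Part 2.** Decrease $\delta_0$ so that part 1 also holds with $\gamma=1$. By Appendix A, SGD follows the gradient flow of $\operatorname{tr}H+\mathcal W$ on $\Gamma$. This function is analytic and coercive. The argument of Section C.4 shows that, for almost every $\mathcal E$ and initialization, the flow converges to a critical point $\theta$ with positive semidefinite Hessian.

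The proof of Lemma C.1 applies with $M=I$, and it remains valid for $\beta=0$ because $\phi_j\ne0$. For any interpolator $\theta'$, summing $\mathcal Q_{\phi_j}(u_j',w_j')\ge0$ gives

$$\operatorname{tr}H(\theta')+\mathcal W(\theta')\ge2\langle\Lambda,Y\rangle=\operatorname{tr}H(\theta)+\mathcal W(\theta).$$

So $\theta$ is a global minimizer. By part 1, its relative contrast error is at least $2/3$. The flow therefore has error above $1/2$ for all large $T$, and convergence of the iterates to the flow proves the claim. ∎
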